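# CONSISTENCY THEORY FOR PARADOX-FREE CLASSIFICATION IN COGNITIVE DIAGNOSIS

Claude

*Autonomous unpublished manuscript*

The general nonparametric classification (GNPC) method assumes that mastering more attributes never lowers the probability of a correct response. Yet the method can withdraw an attribute from an examinee who answers one more item correctly. This article examines how many items are needed when that paradox is forbidden. The answer depends on whether item responses are monotone in the *number* or in the *set* of required attributes mastered. Suppose that $N$ examinees have uniformly distributed profiles of $K$ attributes, with $K\to\infty$ and $K\le N\le\exp(K^{1/22})$. Ideal responses are known, and the unknown slipping and guessing probabilities are at most a fixed $\varepsilon\in(0,1/2)$. Under monotonicity in the number, consistent classification of all examinees requires order $K$ items if paradoxes are tolerated and order $K\log N$ items if they are not. Both orders are attained. Under monotonicity in the set, suitable multiple-strategy items allow paradox-free classification with $(1+o(1))K/(1-H(\varepsilon))$ items, where $H$ is the binary entropy. This is Shannon's limit for arbitrary classifiers, and the responses of one classmate provide all the calibration needed.

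Key words: cognitive diagnosis, monotonicity assumption, paradoxical results, Q-matrix completeness, test length, general nonparametric classification method.

## 1. Introduction

Diagnostic classification models (DCMs) relate item responses to a profile of binary attributes. The nonparametric classification (NPC) method (Chiu & Douglas, 2013) and the GNPC method (Chiu, Sun, & Bian, 2018) estimate this profile without fitting a parametric model, and both are intended for classroom use. Consistency of the NPC method was studied by Wang and Douglas (2015), and that of the GNPC method by Chiu and Köhn (2019). Ma, de la Torre, and Xu (2023) pointed out that the fixed entries of the GNPC ideal responses need further attention and analyzed a modified method. Cui, Liu, and Xu (2025) obtained error bounds for both versions without a consistent initial estimator.

Chiu and Köhn (2019) start from a monotonicity assumption: the probability of success increases with the number of required attributes mastered. A student would expect the scoring rule to be monotone as well, so that an additional correct answer never costs an attribute. Can a consistent estimator meet this expectation, and at what cost in test length?

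Violations are known in multidimensional item response theory as paradoxical results. Hooker, Finkelman, and Schwartzman (2009) showed that maximum likelihood estimates produce them in linearly compensatory models. Finkelman, Hooker, and Wang (2010) examined their prevalence, Jordan and Spiess (2012) generalized the theory, and van Rijn and Rijmen (2012) connected it to explaining away in Bayesian networks. That work mainly concerns when standard estimators are paradoxical. The best accuracy available to *any* paradox-free estimator, on the best possible test, does not appear to have been determined.

This article addresses that question for uniformly distributed profiles. For items that depend on the number of attributes mastered, and whose success probabilities are bounded away from 0 and 1, no paradox-free procedure improves by more than a constant factor on the attribute-wise error exponent of single-attribute items scored by majority vote. At very low noise the factor is exactly one. For general monotone items and many attributes, on the other hand, avoiding paradoxes costs asymptotically nothing. The next section supplies the definitions. The results are then proven, and their limitations are discussed at the end.

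## 2. Review of Key Technical Concepts

### 2.1. Two Forms of the Monotonicity Assumption

Attribute profiles $\alpha$ and rows $q_j$ of the Q-matrix are identified with subsets of $[K]=\{1,\dots,K\}$, and $\alpha_k=1$ means $k\in\alpha$. For items $j=1,\dots,J$, the probability $S_j(\alpha)=P(Y_j=1\mid\alpha)$ depends only on $\alpha\cap q_j$. The Q-matrix is *complete* if the vector $S(\alpha)$ determines $\alpha$.

An item is *monotone* if $\alpha\subseteq\alpha'$ implies $S_j(\alpha)\le S_j(\alpha')$. It is *count-monotone* if
$$S_j(\alpha)=f_j(|\alpha\cap q_j|)$$
for a nondecreasing function $f_j$. The first property is the usual restriction on a general DCM such as the G-DINA model (de la Torre, 2011). The second is the literal reading of the assumption of Chiu and Köhn (2019). It covers the conjunctive DINA model, the disjunctive DINO model, and intermediate rules such as "at least two of three."

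Fix $0<\varepsilon<1/2$. An *$\varepsilon$-test* consists of known nondecreasing ideal responses $\eta_j(\alpha)\in\{0,1\}$, with
$$S_j(\alpha)=(1-s_j)\,\eta_j(\alpha)+g_j\,(1-\eta_j(\alpha)).$$
The slipping and guessing parameters $s_j,g_j\in[0,\varepsilon]$ are unknown. The test is count-monotone if each $\eta_j$ depends only on $|\alpha\cap q_j|$. An estimator for an $\varepsilon$-test is called *nonparametric* if it uses only the responses, the ideal responses, and the bound $\varepsilon$.

### 2.2. The Nonparametric Classification Methods

The NPC method selects the profile $\alpha$ that minimizes the Hamming distance $d_H(Y_i,\eta(\alpha))$, where $Y_i$ is the response vector of examinee $i$.

The GNPC method minimizes the squared distance to a weighted ideal response. This equals 1 if a class masters all attributes required by the item and 0 if it masters none. Otherwise it is the mean response of the examinees currently assigned to the class. The method is typically started from the conjunctive NPC classification and iterated.

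### 2.3. Paradox-Free Classification

An estimator $\hat\alpha_i(Y_1,\dots,Y_N)$, $i=1,\dots,N$, is *paradox-free* if, whenever the responses of the other examinees are held fixed,
$$y\le y'\quad\Longrightarrow\quad\hat\alpha_i(y)\subseteq\hat\alpha_i(y').$$
Vectors are compared entrywise. The dependence on classmates is unrestricted.

As an example, take two items requiring attribute 1, three requiring attribute 2, and three requiring both. The distances to the conjunctive ideal responses are as follows.

| Responses | $(00)$ | $(10)$ | $(01)$ | $(11)$ |
|---|---|---|---|---|
| 11 110 000 | 4 | **2** | 3 | 4 |
| 11 111 000 | 5 | 3 | **2** | 3 |

Under the NPC method, the additional correct answer removes attribute 1. Now add four classmates who give the four conjunctive ideal response vectors. All estimated entries of the weighted ideal responses then equal 0, so the GNPC method makes the same two decisions.

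## 3. Consistency Theory of Paradox-Free Proficiency-Class Estimators

The theory consists of one proposition, three lemmas, and three theorems, followed by a corollary on test length. The following assumptions apply throughout:

**A1** The pairs $(\alpha_i,Y_i)$, $i=1,\dots,N$, are independent, and each $\alpha_i$ is uniform on the $2^K$ profiles.

**A2** The responses of an examinee are independent given the profile.

**A3** Every item is monotone.

As in Wang and Douglas (2015) and Chiu and Köhn (2019), a sequence of estimators is *uniformly consistent* if $P(\hat\alpha_i=\alpha_i\text{ for all }i\le N)\to1$. Define
$$B=-\log\bigl(2\sqrt{\varepsilon(1-\varepsilon)}\bigr),\qquad B^*=\max(B,2).$$
Logarithms are natural, except that the binary entropy $H$ is in bits. Positive constants $c$ and $C$ may change between occurrences. They depend only on $\varepsilon$ and on the constant $\delta$ introduced later. Chernoff's bound gives, for $n$ independent events of probability at most $\varepsilon$ each,
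$$P(\text{at least }n/2\text{ of them occur})\le e^{-Bn}.\tag{1}$$

First, consider a fixed number of attributes.

**Proposition.** *Fix $K$ and finitely many item types with known response functions, and let each type occur $n$ times. A paradox-free estimator with $P(\hat\alpha_i\ne\alpha_i)\to0$ as $n\to\infty$ exists if and only if, for every $k$, some type satisfies*
$$S_j(\{k\})>S_j([K]\setminus\{k\}).\tag{2}$$

*Proof.* If (2) holds, compare the proportion correct on that type with the midpoint of the two sides. This rule is paradox-free. It is consistent by A3 and the law of large numbers.

If (2) fails for some $k$ and all types, responses $Y$ from $\{k\}$ and $Y'$ from $[K]\setminus\{k\}$ can be generated with $Y\le Y'$. A paradox-free estimator misclassifies attribute $k$ in at least one of the two cases. Hence its error probability is at least $2^{-K}$. □

A count-monotone item can satisfy (2) only if $q_j=\{k\}$. For example, the q-vectors $(110)$, $(101)$, and $(011)$ with strictly increasing $f_j$ form a complete Q-matrix. Nevertheless, no paradox-free estimator is consistent when these items are replicated.

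The proposition uses two extreme profiles, which are rare when $K$ is large. A bound on test length requires a coupling of typical profiles. For $k\in q_j$, say that $l\in q_j\setminus\{k\}$ *can replace* $k$ in item $j$ if
$$S_j(\gamma\cup\{l\})\ge S_j(\gamma\cup\{k\})\quad\text{for all }\gamma\subseteq[K]\setminus\{k,l\}.$$
Let $D_{jk}$ be the set of these attributes, and let $\mathcal U_k$ be the set of items that require $k$ and have $D_{jk}=\emptyset$. Define
$$\Lambda_k=B\,|\mathcal U_k|+\sum_{j:\ k\in q_j,\ D_{jk}\ne\emptyset}\frac{2}{|D_{jk}|+1}.$$

**Lemma 1.** *Suppose $\varepsilon\le S_j\le1-\varepsilon$ for all $j$, and fix $k$. Let $E_a$ denote expectation under the model given $\alpha_k=a$. There are jointly distributed $(\alpha,Y)$, $(\alpha',Y')$, and $T\ge0$ such that*
$$\alpha_k=1,\qquad\alpha'_k=0,\qquad Y\le Y',\qquad E(T)\le\Lambda_k+C\sqrt{\Lambda_k},$$
*and, for every function $F\ge0$,*
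$$E\bigl(e^{-T}F(\alpha,Y)\bigr)\le E_1(F),\qquad E\bigl(e^{-T}F(\alpha',Y')\bigr)\le E_0(F).\tag{3}$$

*Proof.* *Construction.* Set $\alpha_k=1$ and $\alpha'_k=0$, and visit the attributes $l\ne k$ in increasing order. Some of them will be *selected*. An item requiring $k$ is *open* as long as no member of $D_{jk}$ has been selected.

For $l\in D_{jk}$, let $v_j(l)$ be the number of members of $D_{jk}$ that are at least $l$. Put $h(v)=1-(1-1/v)^2$ and
$$x_l=\max\{h(v_j(l)):\ j\text{ is open and }l\in D_{jk}\},$$
where an empty maximum is 0. With probability $x_l$, select $l$ and set $(\alpha_l,\alpha'_l)=(0,1)$. Otherwise, let $\alpha_l=\alpha'_l$ be a fair coin.

Because $h(1)=1$, every nonempty $D_{jk}$ contains a selected attribute $l$. For such an item,
$$S_j(\alpha)\le S_j\bigl((\alpha\setminus\{k\})\cup\{l\}\bigr)\le S_j(\alpha').$$
By A3, $S_j(\alpha)\le S_j(\alpha')$ also holds if $k\notin q_j$. Thus, independently for each $j\notin\mathcal U_k$, responses $Y_j\le Y'_j$ can be drawn with success probabilities $S_j(\alpha)$ and $S_j(\alpha')$. For $j\in\mathcal U_k$, let $Y_j=Y'_j$ be an independent fair coin.

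*Change of measure.* Write $p_j(y\mid\alpha)$ for the model probability of response $y$ to item $j$, and define
$$L=\sum_{l\ne k}\log\bigl(1+x_l(1-2\alpha_l)\bigr)-\sum_{j\in\mathcal U_k}\log\bigl(2p_j(Y_j\mid\alpha)\bigr).$$
Define $L'$ in the same way from $2\alpha'_l-1$ and $p_j(Y'_j\mid\alpha')$.

In $E(e^{-L}F(\alpha,Y))$, integrate first over the responses. The second sum in $L$ restores their model distribution given $\alpha$. Next, integrate over the attribute steps in reverse order. Given the earlier steps, $\alpha_l=a$ has probability $(1+x_l(1-2a))/2$. The corresponding factor of $e^{-L}$ turns this into $1/2$, unless the probability is zero. Hence $E(e^{-L}F(\alpha,Y))\le E_1(F)$. Likewise, $E(e^{-L'}F(\alpha',Y'))\le E_0(F)$.

Given the earlier steps, the $l$th term of either first sum has mean
$$\phi(x_l),\qquad\phi(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)}.$$
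Its conditional variance is $(1-x_l^2)\operatorname{artanh}^2x_l\le x_l^2\le2\phi(x_l)$, read as 0 when $x_l=1$. Each term $-\log(2p_j)$ has conditional mean at most $B$ and conditional variance at most $\kappa^2=\frac14\log^2((1-\varepsilon)/\varepsilon)$.

Let $\Phi=\sum_l\phi(x_l)$, and let $M$ and $M'$ be the sums of the conditionally centered terms of $L$ and $L'$. Then
$$T=B|\mathcal U_k|+\Phi+|M|+|M'|\ge\max(L,L'),$$
which proves (3). By orthogonality of martingale differences, $E(M^2)$ and $E(M'^2)$ are at most $2E(\Phi)+\kappa^2|\mathcal U_k|$. The bound on $E(T)$ therefore follows once $B|\mathcal U_k|+E(\Phi)\le\Lambda_k$ is shown.

*Expected cost.* Consider an item with $n=|D_{jk}|\ge1$. The probability that it is still open when $v$ members of $D_{jk}$ remain is at most $\prod_{u=v+1}^n(1-1/u)^2=(v/n)^2$. Bound $\phi(x_l)$ by the sum of $\phi(h(v_j(l)))$ over the open items with $l\in D_{jk}$. The item then contributes at most
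$$\frac1{n^2}\sum_{v=1}^nv^2\phi(h(v))\tag{4}$$
to $E(\Phi)$. For $n=1$, this is $\log2<1$.

The series gives $\phi(x)\le x^2/2+(\log 2-1/2)x^4\le x^2/2+x^4/5$. Therefore
$$v^2\phi(h(v))\le2-\frac2v+\frac{3.7}{v^2}\le2\qquad(v\ge2).$$
The first two terms of the sum in (4) total $\log2+4\phi(3/4)<1.96$. For $n\ge2$, (4) is thus at most $(2n-2)/n^2\le2/(n+1)$, as required. □

Lemma 1 says that the loss of attribute $k$ can be concealed by gains in other attributes, at a likelihood cost of about $\Lambda_k$. The items may overlap in any way.

**Theorem 1.** *Suppose all items are count-monotone with $\varepsilon\le S_j\le1-\varepsilon$. Statements (a) and (b) hold for every Q-matrix and every paradox-free estimator, even one that knows all $S_j$.*

*(a) For all $K$, $J$, $N$, and $i$,*
$$\frac1K\sum_{k=1}^KP(\hat\alpha_{ik}\ne\alpha_{ik})\ge\frac12\exp\Bigl(-B^*\frac JK-C\sqrt{\frac JK}\Bigr).$$

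*(b) If $N\to\infty$, with $K$ fixed or varying, uniform consistency requires*
$$J\ge(1-o(1))\,\frac{K\log N}{B^*}.$$

*Conversely, consider the $\varepsilon$-test with $\lfloor J/K\rfloor$ single-attribute items for each attribute. Majority voting is paradox-free and misclassifies each attribute with probability at most $e^{-B\lfloor J/K\rfloor}$. It is uniformly consistent if $B\lfloor J/K\rfloor-\log(NK)\to\infty$.*

*Proof.* Under count-monotonicity, $D_{jk}=q_j\setminus\{k\}$. A single-attribute item contributes $B$ to $\sum_k\Lambda_k$, and every other item contributes $|q_j|\cdot2/|q_j|=2$. Hence
$$\sum_k\Lambda_k\le B^*J.\tag{5}$$

(a) Fix the responses of the other examinees, and apply Lemma 1 to examinee $i$. Since $Y\le Y'$, at least one of the two versions of this examinee is misclassified on attribute $k$. By (3) and Jensen's inequality,
$$2P(\hat\alpha_{ik}\ne\alpha_{ik})\ge E(e^{-T})\ge\exp\bigl(-\Lambda_k-C\sqrt{\Lambda_k}\bigr).$$
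Average over the other examinees and over $k$. The right side is convex and decreasing in $\Lambda_k$, so (5) gives the claim.

(b) Choose $k$ with $\Lambda_k\le B^*J/K$, and put $t=\Lambda_k+C\sqrt{\Lambda_k}+1$. Markov's inequality gives $P(T\le t)\ge1/t$. Condition the coupling on this event. By (3), each of the two versions then has a density at most $R=2te^t$ with respect to the model distribution of one examinee.

Choose an examinee uniformly at random. Form two classrooms by substituting the two versions for this examinee and leaving all others unchanged. The estimator errs in at least one of the two classrooms.

Each classroom has a density of the form $N^{-1}\sum_i\rho(\alpha_i,Y_i)$ with respect to the model, where $0\le\rho\le R$ and $E(\rho)=1$. This density has variance at most $R/N$, so the probability of any event changes by at most $\sqrt{R/N}$. Consequently,
$$P(\hat\alpha_i\ne\alpha_i\text{ for some }i)\ge\tfrac12-\sqrt{R/N}.$$
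Uniform consistency forces $R\ge N/5$ eventually. Hence $\Lambda_k\ge(1-o(1))\log N$, which proves (b).

The converse follows from (1) and a union bound, with ties scored as non-mastery. □

If $B\ge2$, which holds for $\varepsilon\le0.0045$, the two exponents in Theorem 1 agree. For $J\ge K$, the smallest worst-case attribute-wise error rate over count-monotone $\varepsilon$-tests and paradox-free estimators is then $\exp(-BJ/K+O(\sqrt{J/K}))$.

Comment: Lemma 1 also covers main-effects items $S_j(\alpha)=f_j(\sum_{k\in q_j}a_{jk}\alpha_k)$, with $a_{jk}\ge0$ and $f_j$ nondecreasing. In such an item, an attribute can be replaced by any attribute of equal or greater weight. If no item requires more than $r$ attributes, statements (a) and (b) therefore hold with $B^*+2\log r$ in place of $B^*$, for fixed $r$ and with $C$ depending on $r$.

The next theorem shows that the factor $\log N$ is caused by the ban on paradoxes. Call a profile *central* if $\bigl||\alpha|-K/2\bigr|\le K^{2/3}$. By Hoeffding's (1963) inequality,
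$$P(\alpha\text{ is not central})\le2\exp(-2K^{1/3}).\tag{6}$$

**Theorem 2.** *For all large $K$, there is a count-monotone $\varepsilon$-test with $J\le CK$ on which the NPC method satisfies $P(\hat\alpha_i\ne\alpha_i)\le\exp(-K^{1/5})$ for all $s_j,g_j\in[0,\varepsilon]$.*

*Proof.* The argument is a first-moment calculation of the kind used for the binary perceptron (Gardner & Derrida, 1989). Let $n$ be a large constant. Take $n$ single-attribute items for each attribute and $nK$ independent random items. A random item requires each attribute independently with probability $p=K^{-1/2}$. It has $\eta_j(\alpha)=1$ exactly when $|\alpha\cap q_j|\ge t=\lceil\sqrt K/2\rceil$. Constant items can be discarded.

Fix a central $\alpha$ and a profile $\beta$ with $d=|\alpha\triangle\beta|\ge1$. Put $\psi(d)=\min(dK^{1/4},\sqrt{dK})$. Suppose first that $d\le K/4$, and define
$$a=|\alpha\setminus\beta|,\qquad a^*=\max(a,d-a),\qquad v=\lfloor pa\rfloor,\qquad\ell=\lceil\sqrt{pa^*}\rceil.$$
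The numbers $X,V,V'$ of required attributes in $\alpha\cap\beta$, $\alpha\setminus\beta$, and $\beta\setminus\alpha$ are independent binomial variables.

For $Z\sim\mathrm{Bin}(u,p)$ and large $K$, uniformly in $u$,
$$P(Z\le\lfloor pu\rfloor)\ge c,\qquad P\bigl(Z\ge\lfloor pu\rfloor+\lceil\sqrt{pu}\rceil\bigr)\ge c\min(1,pu).$$
To see this, pass to subsequences. The bounds are immediate if $pu\to0$. They follow from the Poisson limit if $pu$ has a finite positive limit, and from the normal limit if $pu\to\infty$.

Thus, with probability at least $c\min(1,pa^*)$, one of $V,V'$ is at most $v$ and the other is at least $v+\ell$. If also $t-X\in\{v+1,\dots,v+\ell\}$, then $\eta_j(\alpha)\ne\eta_j(\beta)$. These $\ell$ values of $X$ lie within $K^{1/4}$ of $E(X)$, and $\operatorname{Var}(X)$ has order $\sqrt K$. By the binomial local limit theorem, each has probability at least $cK^{-1/4}$. Hence
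$$P(\eta_j(\alpha)\ne\eta_j(\beta))\ge cK^{-1/4}\ell\min(1,pa^*)\ge c\,\psi(d)/K.$$

If $d>K/4$, the single-attribute items alone contribute $nd\ge n\psi(d)/2$ to the distance. In both cases, for $n$ large enough,
$$E\exp\bigl(-B\,d_H(\eta(\alpha),\eta(\beta))\bigr)\le e^{-3\psi(d)}.$$
For large $K$, $\log\binom Kd\le d\log(eK/d)\le2\psi(d)$, and $\psi(d)\ge K^{1/4}$. The sum over $\beta\ne\alpha$ therefore has expectation at most $Ke^{-K^{1/4}}$. Fix a test for which the average of this sum over central $\alpha$ is no larger. By (1), the sum bounds the NPC error probability at $\alpha$ for all $s_j,g_j$. Adding (6) completes the proof. □

Finally, consider monotone items that need not be count-monotone. The construction uses multiple-strategy items (de la Torre & Douglas, 2008), for which mastery of any one of several attribute sets suffices. The strategies are drawn at random, as in Talagrand's (1996) construction of monotone functions.

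A *random item of type $(w,\nu)$* assigns to each tuple in $[K]^w$ an independent Poisson count with mean $\nu(2/K)^w$. Tuples with positive counts are its *strategies*. The ideal response $\eta_j(\alpha)$ is 1 if all entries of some strategy lie in $\alpha$. Fix $\delta>0$ with $\varepsilon+4\delta<1/2$, and draw the items of a two-part test independently:

- Part 1 has $J_1=\lceil K/(1-H(\varepsilon+4\delta))\rceil$ items of type $(w_1,\log2)$, where $w_1=\lceil K^{1/4}\rceil$.
- Part 2 has $J_2=\lceil K^{19/20}\rceil$ items of type $(w,\nu)$, where $w=\lceil K^{1/10}\rceil$ and $\nu=(1-2\varepsilon)/4$.

Let $d_1$ be the Hamming distance on Part 1, and let $\sigma(y)$ be the number of correct responses on Part 1. Call $\alpha$ and $\beta$ *far apart* if $|\alpha\triangle\beta|\ge K^{4/5}$.

Let $W_k(\gamma,y)$ count the items of Part 2 that have $y_j=1$ and possess a strategy that contains $k$ and lies within $\gamma\cup\{k\}$. This count is nondecreasing in both $\gamma$ and $y$. Put $m=2\nu wJ_2/K$, which has order $K^{1/20}$. A pair $(\alpha,y)$ is *regular* if $\alpha$ is central and the following conditions hold:

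**R1** $d_1(y,\eta(\beta))-d_1(y,\eta(\alpha))>2\delta J_1$ for every central $\beta$ far from $\alpha$.

**R2** $W_k(\alpha,y)<m/2$ for every $k\notin\alpha$.

**R3** Every nonempty $A\subseteq\alpha$ with $|A|<K^{4/5}$ contains a $k$ with $W_k(\alpha\setminus A,y)\ge m/2$.

**Lemma 2.** *If $(\alpha,y)$ and $(\beta,y')$ are regular, $y\le y'$, and $\sigma(y')-\sigma(y)\le2\delta J_1$, then $\alpha\subseteq\beta$.*

*Proof.* Since $y\le y'$, the distance $d_1(y,y')$ equals $\sigma(y')-\sigma(y)$. The function $z\mapsto d_1(z,\eta(\beta))-d_1(z,\eta(\alpha))$ therefore changes by at most $4\delta J_1$ between $y$ and $y'$. If the profiles were far apart, R1 would make it greater than $2\delta J_1$ at $y$ and less than $-2\delta J_1$ at $y'$. So they are not far apart.

If $A=\alpha\setminus\beta$ were nonempty, R3 for $(\alpha,y)$ and R2 for $(\beta,y')$ would give a $k\in A$ with
$$m/2\le W_k(\alpha\cap\beta,y)\le W_k(\beta,y')<m/2.$$
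This is impossible. □

Lemma 2 rules out paradoxes among regular pairs with similar scores. Lemma 3 shows that almost all examinees produce such pairs.

**Lemma 3.** *For all large $K$, the test has a realization with the following property. For every choice of $s_j,g_j\in[0,\varepsilon]$, there is a number $\tau_0$ such that, with probability at least $1-\exp(-cK^{1/20})$, the pair $(\alpha,Y)$ is regular and $|\sigma(Y)-\tau_0|\le\delta J_1/2$.*

*Proof.* Generate the responses from independent uniform variables $U_j$. Response $j$ departs from $\eta_j(\alpha)$ when $U_j$ is below the applicable parameter, $s_j$ or $g_j$. Then $Y$ agrees with $\eta(\alpha)$ outside the set $\mathcal E=\{j:U_j<\varepsilon\}$, whatever the parameters are. Regularity is proven simultaneously for all $y$ that agree with $\eta(\alpha)$ outside $\mathcal E$. Fix a central $\alpha$, and let the test and $\mathcal E$ be random. All $o(1)$ terms are uniform over the profiles and sets considered.

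*Condition R1.* Let $\beta$ be central and far from $\alpha$. Then $(2|\alpha|/K)^{w_1}\to1$, and likewise for $\beta$. Also $2|\alpha\cap\beta|\le K+2K^{2/3}-K^{4/5}$, so $(2|\alpha\cap\beta|/K)^{w_1}\to0$. Hence, on Part 1, the distribution of $(\eta_j(\alpha),\eta_j(\beta))$ tends to that of two independent fair coins.

Restoring a response to $\eta_j(\alpha)$ cannot decrease the difference in R1. It thus suffices to consider the vector $y^*$ that departs from $\eta(\alpha)$ on all of $\mathcal E$. Except with probability $e^{-2\delta^2J_1}$, $d_1(y^*,\eta(\alpha))\le(\varepsilon+\delta)J_1$. The distance $d_1(y^*,\eta(\beta))$ is $\mathrm{Bin}(J_1,1/2+o(1))$. The probability that it is at most $(\varepsilon+3\delta)J_1$ for some such $\beta$ is bounded by
$$2^K\,2^{-J_1(1-H(\varepsilon+3\delta)-o(1))}\le e^{-cK}.$$

*Condition R2.* Fix $k\notin\alpha$. An item of Part 2 has a strategy containing $k$ and lying within $\alpha\cup\{k\}$ with probability at most
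$$w(|\alpha|+1)^{w-1}\,\nu(2/K)^w=(1+o(1))\,2\nu w/K.$$
To be counted, the item must also have $\eta_j(\alpha)=1$ or lie in $\mathcal E$. This second event has probability at most $\nu+\varepsilon+o(1)$. It is independent of the first, because it involves no tuple containing $k$.

So all the counts $W_k(\alpha,y)$ are bounded by one binomial variable with mean at most $(\nu+\varepsilon+o(1))m$. Since $\nu+\varepsilon<1/2$, Chernoff's bound shows that R2 fails with probability at most $Ke^{-cm}$.

*Condition R3.* Fix $A\subseteq\alpha$ of size $a$, where $1\le a<K^{4/5}$. Consider the tuples with exactly one entry in $A$ and all other entries in $\alpha\setminus A$. Their total Poisson mean is
$$wa(|\alpha|-a)^{w-1}\,\nu(2/K)^w=(1+o(1))\,2\nu wa/K=o(1).$$
The number of items of Part 2 that have such a strategy and lie outside $\mathcal E$ is therefore binomial with mean $(1-\varepsilon+o(1))ma$. It is at least $ma/2$, except with probability $e^{-cma}$.

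Each of these items has $y_j=1$ and contributes to $\sum_{k\in A}W_k(\alpha\setminus A,y)$. Some term of this sum is then at least $m/2$. Thus R3 fails with probability at most $\sum_{a\ge1}K^ae^{-cma}\le\exp(-cK^{1/20})$.

*Choice of the test.* Let $\xi(\alpha)=(2\eta_j(\alpha)-1)_{j\le J_1}$. Two independent uniform profiles are central and far apart, except with probability $O(\exp(-2K^{1/3}))$. For such a pair, the products $\xi_j(\alpha)\xi_j(\beta)$ are independent over the random items and have mean $o(1)$. Hoeffding's inequality gives
$$P\bigl(\langle\xi(\alpha),\xi(\beta)\rangle>\delta^2J_1/8\bigr)\le\exp(-K^{1/3}).\tag{7}$$
By (6), (7), and the preceding bounds, a test can be fixed for which the event in (7) and the failure of simultaneous regularity each have probability at most $\zeta=\exp(-cK^{1/20})$. This choice does not involve $s_j$ or $g_j$.

*The score.* Put $b_j=(1-s_j-g_j)/2$ and $\tau_0=\sum_{j\le J_1}(1-s_j+g_j)/2$. Then
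$$E(\sigma(Y)\mid\alpha)=\tau_0+\langle b,\xi(\alpha)\rangle,\qquad\|b\|^2\le J_1/4.$$
Let $G=\{\alpha:\langle b,\xi(\alpha)\rangle>\delta J_1/4\}$ and $\mu=P(G)$. The Cauchy–Schwarz inequality and the choice of the test give
$$\frac{\mu^2\delta^2J_1}{4}\le\bigl\|E(\xi(\alpha)1_G(\alpha))\bigr\|^2=E\bigl(\langle\xi(\alpha),\xi(\beta)\rangle1_G(\alpha)1_G(\beta)\bigr)\le\frac{\mu^2\delta^2J_1}{8}+\zeta J_1.$$
Hence $\mu\le\sqrt{8\zeta}/\delta$. The same argument applies to $-b$. Finally, by Hoeffding's inequality, $\sigma(Y)$ is within $\delta J_1/4$ of its conditional mean, except with probability $2e^{-\delta^2J_1/8}$. □

**Theorem 3.** *Fix $\lambda>1/(1-H(\varepsilon))$. For all large $K$, there is an $\varepsilon$-test with $J\le\lambda K$ that admits, for every $N\ge2$, a nonparametric paradox-free estimator with*
$$P(\hat\alpha_i\ne\alpha_i)\le\exp(-K^{1/21})$$
*for all $i$ and all $s_j,g_j\in[0,\varepsilon]$. Conversely, on any $\varepsilon$-test with $s_j=g_j=\varepsilon$, every estimator satisfies*
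$$J(1-H(\varepsilon))\ge K\,P(\hat\alpha_i=\alpha_i)-1.$$

*Proof.* Choose $\delta$ so that $1/(1-H(\varepsilon+4\delta))<\lambda$, and take the test of Lemma 3. Since $J_2=o(K)$, its length is at most $\lambda K$ for large $K$. For a real number $\tau$ and a response vector $z$, define
$$\Psi_\tau(z)=\bigcup\bigl\{\alpha:\ (\alpha,y)\text{ is regular for some }y\le z\text{ with }|\sigma(y)-\tau|\le\delta J_1\bigr\}.$$
This set is nondecreasing in $z$. If $(\beta,z)$ is regular and $|\sigma(z)-\tau|\le\delta J_1$, then $\beta$ occurs in the union. By Lemma 2, it contains every other profile that occurs. In that case $\Psi_\tau(z)=\beta$.

With $Y_{N+1}=Y_1$, set
$$\hat\alpha_i=\Psi_{\sigma(Y_{i+1})}(Y_i).$$
This estimator is nonparametric, and it is paradox-free on every data set. It is correct whenever examinees $i$ and $i+1$ both satisfy the conclusion of Lemma 3. Its error probability is thus at most $2\exp(-cK^{1/20})\le\exp(-K^{1/21})$ for large $K$.

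The converse is the usual one for a binary symmetric channel (Shannon, 1948). The classmates are independent of $(\alpha_i,Y_i)$, so the data carry at most $J(1-H(\varepsilon))$ bits of information about $\alpha_i$. Fano's inequality gives the claim. □

**Corollary.** *Let $K\to\infty$ and $K\le N\le\exp(K^{1/22})$. The shortest $\varepsilon$-tests that admit uniformly consistent estimation, in the worst case over $s_j,g_j\in[0,\varepsilon]$, have the following lengths.*

| Items | Any estimator | Paradox-free estimator |
|---|---|---|
| Count-monotone | $\Theta(K)$ | $\Theta(K\log N)$ |
| Monotone | $(1+o(1))\dfrac{K}{1-H(\varepsilon)}$ | $(1+o(1))\dfrac{K}{1-H(\varepsilon)}$ |

*Proof.* The upper bounds follow from Theorems 1–3, a union bound over examinees, and $\log(NK)\le2\log N$. For the lower bounds, set $s_j=g_j=\varepsilon$ and apply Theorem 1(b) and the converse in Theorem 3. □

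Comment: Several of the tools above are familiar. Part 1 of the test follows Shannon's random coding argument, and R3 is an expansion condition of the kind used by Sipser and Spielman (1996). That monotonicity imposes no constraint among vectors of equal weight underlies the slice functions of Berkowitz (1982). Codes with monotone encoders were studied by Buresh-Oppenheim, Kabanets, and Santhanam (2006). Theorem 3 requires the decoder to be monotone too, and it recovers the entire message at capacity. Theorem 1 is related in spirit to the finding of Moitra, Perry, and Wein (2016) that robustness to helpful changes in the data can shift a statistical threshold.

## 4. Discussion and Conclusion

Monotonicity in the number of attributes and monotonicity in the set of attributes are easily read as the same assumption. They have different consequences once the scoring rule must be monotone too. In a count-monotone item, any required attribute can stand in for any other, and a paradox-free estimator may not discount a correct response on the ground that other attributes explain it. Items in which attributes are useful only in particular combinations can avoid this difficulty. Three points about the scope of the results should be noted.

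First, the lower bound applies to estimators that know the model and may use any number of classmates. Under the conditions of Theorem 1, it therefore covers every paradox-free modification of the GNPC method, whatever its weights, loss function, or initialization. The exponent is exact only when $B\ge2$. At higher noise, the bounds differ by the factor $2/B$. If only one examinee's profile must be recovered, Theorem 1 shows that $J/K\to\infty$ is necessary, but it does not determine the order of $J$.

Second, Theorems 2 and 3 are existence results for large $K$ and uniformly distributed profiles. Like the NPC method, and unlike the GNPC method, their estimators use known ideal responses. The items in Theorem 3 have very many strategies, and no efficient algorithm for computing $\Psi_\tau$ is claimed. The theorem shows that the ban on paradoxes does not by itself lengthen a test to first order. It does not provide a test for classroom use.

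Third, the estimator in Theorem 3 shares with the GNPC method the idea of calibrating on classmates, although it needs only one classmate's score. If the item parameters are known, $\tau_0$ can replace that score. Whether Shannon's limit can be reached without paradoxes when the parameters are unknown and there is no classmate remains open.
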